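# A Sharp Forgetting Threshold for Recommending to Agents with Adaptive Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An Agent repeatedly picks one item from a menu chosen by a Recommender. The Agent's memory is a weighted average of all past picks, in which a pick of age $j$ has weight of order $j^{-\alpha}$, with $0\le\alpha<1$. Choice probabilities and mean rewards are unknown Lipschitz functions of $d$ features of this memory. The Recommender must keep the memory diversified. We ask how many rounds it needs to learn the preferences, and to earn as much as the best diversified policy that knows them.

The answer changes abruptly at $\alpha=1-1/d$. Above this threshold, accuracy $\epsilon$ takes $\mathrm{poly}(1/\epsilon)$ rounds. Below it, the number of rounds is $\exp(\tilde\Theta(\epsilon^{-d+1/(1-\alpha)}))$. At the threshold it is $\exp(\Theta(\log^{d/2}(1/\epsilon)))$, for $d\ge2$. The exponent $\alpha=1/2$, customary in models of human memory, is therefore critical for $d=2$. At this exponent, pairwise interactions between features can be learned in polynomially many rounds, while three-way interactions require exponentially many.

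## 1 Introduction

Imagine a music service that wants to know what a listener would enjoy after hearing much more jazz and somewhat less pop. To find out, it has to give the listener that history. It cannot erase the history afterwards, and each experiment adds to a past that makes the next one slower. Nor can it pick the songs, since it only offers menus. Can it nevertheless learn to serve this listener as well as a service that understood them from the start?

Agarwal and Brown [1] introduced a model of this interaction and identified the obstacle. When all past choices count equally, visiting $m$ well-separated memory states takes time exponential in $m$. They responded by assuming *local learnability*, meaning that preferences near one state determine preferences everywhere. Their benchmark was a fixed distribution over items. Among their open directions, they asked for models of the Agent that avoid the difficulties of uniform memory.

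Human forgetting is commonly described by a power law. In the ACT-R theory of memory, an experience of age $j$ has weight $j^{-\alpha}$, conventionally with $\alpha=1/2$ [4], and recommender systems use this rule to predict repeat listening [5, 6]. These weights are not summable, so the first half of a history always makes up a constant fraction of the memory. One might therefore expect the exponential barrier to persist for every $\alpha<1$. We determine exactly when it does.

### 1.1 Our Results

We allow arbitrary Lipschitz preferences, and we compete with the best *adaptive policy* that knows the model and respects the diversity constraint. Rewards are stochastic and may depend on the memory. The number of rounds needed for average regret $\epsilon$ is as follows.

| Forgetting exponent | Rounds needed and sufficient |
|---|---|
| $\alpha>1-1/d$ | $(1/\epsilon)^{\Theta(1)}$ |
| $\alpha=1-1/d$ | $\exp\big(\Theta(\log^{\max\{1,d/2\}}(1/\epsilon))\big)$ |
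| $\alpha<1-1/d$ | $\exp\big(\tilde\Theta(\epsilon^{-d+1/(1-\alpha)})\big)$ |

The same table holds for learning the preferences. It also holds when there are more features and $d$ is the largest number that interact.

The location of the threshold has a geometric explanation. As a function of $\log t$, the memory follows a path that is Hölder with exponent $1-\alpha$, and a path needs exponent at most $1/d$ to fill a $d$-dimensional region. This heuristic leaves two difficulties. At the threshold, the Recommender cannot induce every Hölder path, and it cannot fill space in a bounded interval of $\log t$. Also, a learned model is not immediately usable: small errors can be amplified by the Agent's feedback loop, and exploration leaves the Agent with the wrong history.

### 1.2 Summary of Contributions

1. We determine, up to constants, how fast a power-law memory can explore. At the threshold with $d\geq2$, the $h$-neighborhood of its path gains volume $O(\log^{-d/2}(1/h))$ each time the history doubles. A space-filling tour with a greedy waiting rule attains this rate.
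2. We prove an exact identity showing that a younger Agent can follow the memory path of an older one with room to spare. This makes approximate plans executable without any contraction or mixing assumption on the preferences.
3. We combine these tools to obtain the upper and lower bounds in the table.

The results concern the number of rounds. Constants depend on the number of items and the menu size, and we do not claim computational efficiency.

### 1.3 Related Work

The menu model and the realizable sets used below come from [1]. Their query lower bound is the starting point for our Theorem 2. Agarwal and Brown [2] later treated Lipschitz preferences and geometric discounting without local learnability. Brown, Papadimitriou and Roughgarden [3] recast the problem as locally controllable online control. All three papers allow adversarial rewards and compete with a fixed distribution or state. Our regret bounds are incomparable with theirs, since we use a stronger benchmark and a reward function that does not change over time.

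Policy regret is linear against general adversaries with unbounded memory [7]. Positive results assume, for example, monotone rewards [8], bounded memory [9, 10], convex losses [11], or discounted univariate effects and a fixed comparator [12]. In these works the learner selects its action directly. Sadhukhan et al. [13] study statistical estimation of preferences that depend on past choices.

We use Hölder space-filling curves [14]; see [15] for the related traveling salesman problem. We also use Kaluza's theorem [16] and Blackwell's approachability argument [17]. Inequality (5) is a discrete form of Strichartz's condition for fractional integrals of BMO functions [18], and we prove it directly. To our knowledge, neither the threshold $1-1/d$ nor the critical rate has appeared before.

### 1.4 Organization

Section 2 contains the model, the main theorem and the lower bounds. Section 3 develops two tools for steering a long memory, and Section 4 uses them to build the algorithm. Complete proofs are in the appendices.

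## 2 Model and Preliminaries

Let $\Delta$ be the simplex on $n$ items, $u$ its center, and $e_i$ its vertices. Norms are Euclidean. For $x\in\Delta$, the ball $\mathbb B(x,r)$ is taken within the hyperplane containing $\Delta$.

**Definition 1 (Forgetting Curves).** A forgetting curve with exponent $\alpha\in[0,1)$ is a positive, nonincreasing sequence with $w_0=1$, $w_j^2\le w_{j-1}w_{j+1}$, and $w_j=\Theta((j+1)^{-\alpha})$. Put
$$\beta=1-\alpha,\qquad W_t=\sum_{0\le j<t}w_j=\Theta(t^\beta),$$
with $W_t=0$ for $t\le0$. The memory of a sequence $x_1,x_2,\dots$ is
$$\mathrm{mem}_t(x)=\frac1{W_t}\sum_{s=1}^t w_{t-s}\,x_s .$$

The main example is $w_j=(j+1)^{-\alpha}$. For $\alpha=0$ this is the uniform memory of [1].

### 2.1 Recommendation Menus for Forgetful Agents

Fix a menu size $2\le k<n$, constants $\lambda\in(0,1)$ and $L>0$, and a linear feature map $A:\mathbb R^n\to\mathbb R^d$ such that $A\Delta$ has nonempty interior. For example, the features may be the shares of several genres.

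An *instance* consists of a preference model $M:\Delta\to[\lambda,1]^n$ and a reward model $R:\Delta\to[0,1]^n$ satisfying
$$\|M(v)-M(v')\|,\ \|R(v)-R(v')\|\le L\|Av-Av'\|.$$
When $d=n-1$, this is just a Lipschitz condition.

Starting from $v_0=u$, each round $t\le T$ proceeds as follows.

- The Recommender shows a menu $K_t$ of $k$ items.
- The Agent picks $i_t\sim p(K_t,v_{t-1})$, where $p(K,v)_i=M(v)_i/\sum_{j\in K}M(v)_j$ for $i\in K$.
- The Recommender sees $i_t$ and receives a Bernoulli reward $Y_t$ with mean $R(v_{t-1})_{i_t}$.
- The memory becomes $v_t=\mathrm{mem}_t(e_{i_1},e_{i_2},\dots)$.

The Recommender knows everything except $M$ and $R$.

### 2.2 Realizability and Diversity

Following [1], the item distributions realizable at $v$, and those realizable everywhere, are
$$\mathtt{IRD}(v)=\mathrm{conv}\{p(K,v):|K|=k\},\qquad \mathtt{EIRD}=\bigcap_v\mathtt{IRD}(v).$$
Each item on a menu is picked with probability at least $q=\lambda/(\lambda+k-1)$.

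**Lemma 1.** *If $x\in\Delta$ and $\max_ix_i\le q$, then $x\in\mathtt{EIRD}$.*

We assume $q>1/n$, which is weaker than the condition $\lambda\ge k^2/n$ in [1].

The *diversity constraint* $H\subset\Delta$ is either a polytope, such as one given by floors and caps on item shares, or the set of distributions with at least a given entropy. We require that $u$ lie in its relative interior, and that $0<x_i<q$ for all $x\in H$ and all $i$. By Lemma 1 we can fix $r>0$ such that, in every instance,
$$\mathbb B(u,r)\subset H\qquad\text{and}\qquad \mathbb B(x,r)\subset\mathtt{EIRD}\quad\text{for all }x\in H.$$

**Definition 2 (Diversified Policies).** A policy is *diversified* on an instance if, with probability at least $1-1/T$, it keeps $v_t\in H$ for all $T^{7/8}\le t\le T$. Let $\mathrm{OPT}$ be the supremum of expected total reward over such policies. They may be adaptive and may depend on $M$ and $R$.

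Only the memory is constrained, so these policies may use item distributions outside $\mathtt{EIRD}$.

The *regret* of an algorithm is $\mathrm{OPT}-\mathbb E\sum_tY_t$. If it also outputs an estimate $\hat p$, its *error* is $\mathbb E\sup_{v\in H,K}\|\hat p(K,v)-p(K,v)\|$. Let $\mathrm{Reg}(T)$ and $\mathrm{Err}(T)$ be the minimax values of these quantities over algorithms that are diversified on every instance.

Throughout, constants may depend on $n,k,\lambda,L,A,H,w$, and $T$ is sufficiently large. We write $a\lesssim b$ for $a=O(b)$.

**Theorem 1 (The Forgetting Threshold).**

1. *If $\alpha>1-1/d$, or if $\alpha=1-1/d$ and $d\le2$, then $\mathrm{Err}(T)$ and $\mathrm{Reg}(T)/T$ are both $T^{-\Theta(1)}$.*
2. *If $\alpha=1-1/d$ and $d\ge3$, then both are $\exp(-\Theta((\log T)^{2/d}))$.*
3. *If $\alpha<1-1/d$, put $\nu=\beta/(\beta d-1)$. Then $\mathrm{Err}(T)=\Theta((\log T)^{-\nu})$, and*
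$$\frac{T}{(\log T)^\nu}\ \lesssim\ \mathrm{Reg}(T)\ \lesssim\ \frac{T\log\log T}{(\log T)^\nu}.$$

### 2.3 Limits on Exploration

All three cases are governed by one function:
$$\Lambda(h)=\begin{cases}1&\text{if }\beta d<1\text{ or }\beta=d=1,\\ \log^{d/2}(1/h)&\text{if }\beta d=1\text{ and }d\ge2,\\ h^{1/\beta-d}&\text{if }\beta d>1.\end{cases}$$
It measures how often the history must double before the features can have come within $h$ of every point of $AH$.

**Theorem 2 (Explored Volume).** *For any sequence $x$ in $\Delta$ and any $0<h\le1/2$, the $h$-neighborhood of $\{A\,\mathrm{mem}_t(x):1\le t\le T\}$ has volume $O(\log T/\Lambda(h))$.*

The critical case does not follow from Hölder continuity. Its proof shows that the path has a bounded budget of squared oscillation, which it must share among $\log(1/h)$ scales. At most scales it therefore falls short of its Hölder bound by a factor of $\sqrt{\log(1/h)}$.

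Hiding a small bump in the unexplored region gives the lower bounds.

**Theorem 3 (Lower Bounds).** *There are constants $C,h_0>0$ such that the following holds. If $T^{-\beta/5}\le h\le h_0$ and $\Lambda(h)\ge C\log T$, then every algorithm, diversified or not, has worst-case regret $\Omega(hT)$ and worst-case error $\Omega(h)$. In all cases, these quantities are $\Omega(\sqrt T)$ and $\Omega(T^{-1/2})$ respectively.*

## 3 Steering a Long Memory

This section treats deterministic sequences of item distributions. Section 4 implements them with menus.

Kaluza's theorem [16] states that for a positive log-convex sequence with $w_0=1$,
$$\Big(\sum_{j\ge0}w_jz^j\Big)^{-1}=1-\sum_{j\ge1}b_jz^j\qquad\text{with all }b_j\ge0.$$
Consequently, $g=\mathrm{mem}(x)$ if and only if, for all $t\ge1$,
$$x_t=W_tg_t-\sum_{j\ge1}b_jW_{t-j}\,g_{t-j}.\tag{1}$$
Applying this to a constant sequence gives
$$1=W_t-\sum_{j\ge1}b_jW_{t-j}.\tag{2}$$

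### 3.1 A Tour That Waits

To make the memory follow a curve, we compute the required distribution from (1). If that distribution is too far from $H$, we hold the memory still.

> **Algorithm 1 (`Tour`).**
> Input: a curve $\Gamma:[0,1]\to H$, an accuracy $h$, and a start time $N_0$.
>
> 1. Let $\Gamma_h$ interpolate $\Gamma$ linearly on $\lceil h^{-d}\rceil$ equal intervals. Set $\rho=c_0/\Lambda(h)$.
> 2. In every round, put $g_t=\Gamma_h(\varphi_t)$ and compute $x_t$ from (1). For $t\le N_0$, take $\varphi_t=0$.
> 3. For $t>N_0$, first try $\varphi_t=\min\{1,\varphi_{t-1}+\rho/t\}$. If this gives $\mathrm{dist}(x_t,H)>r/2$, then *wait*: use $\varphi_t=\varphi_{t-1}$ instead.

**Theorem 4 (Optimal Tours).** *Let $\Gamma$ be Hölder with exponent $1/d$. There are constants $c_0,h_0,C_0>0$ such that, whenever $h\le h_0$ and $N_0\ge h^{-C_0}$:*

1. *$\mathrm{dist}(x_t,H)\le r/2$ for all $t$.*
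2. *For each point of $\Gamma$ there is a time $t\in[N_0,\,N_0e^{C_0\Lambda(h)}]$ such that $g_s$ is within $O(h)$ of that point for all $s\in[t,\,t+h^dN_0]$.*

Waiting is always feasible, because the distribution that holds the memory still is an average of earlier distributions. Waiting is also infrequent, because of a Fourier estimate that holds for every pattern of waits.

### 3.2 Skipping the Beginning of a Plan

A plan computed from an estimated model may be slightly infeasible. The next lemma creates slack by starting the plan partway through.

**Lemma 2 (`Skip`).** *Let $y_1,\dots,y_T\in\Delta$ have memory $g$, and let $m,a$ be positive integers with $2m\le a<T$. Put $\theta_t=W_t/W_{t+a}$. For $t\le T-a$ there are convex combinations $z_t$ of $g_1,\dots,g_{t+a-1}$ such that the sequence*
$$x'_t=\theta_t\,y_{t+a}+(1-\theta_t)\,z_t$$
*satisfies $\mathrm{mem}_t(x')=g_{t+a}$. Moreover, $1-\theta_t=\Theta(a/(t+a))$, and $z_t$ puts total weight $O(m/a)$ on $g_1,\dots,g_m$.*

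If the plan is diversified after time $m$ and $a/m$ is large, then $z_t$ is near $H$, and so lies well inside $\mathtt{EIRD}$. The new sequence visits the same memory states as the plan, but each of its distributions has been pulled toward the interior of the realizable set.

## 4 Recommendations for Forgetful Agents

The algorithm tours the feature space, plans in the estimated model, and then executes the plan with its beginning skipped.

Fix a $(1/d)$-Hölder curve $\Gamma$ in $H$ with $A\Gamma([0,1])=AH$; one is constructed in Appendix C.1. For a small constant $c>0$, let $\epsilon$ be the smallest number with
$$\epsilon\ge T^{-c}\qquad\text{and}\qquad\Lambda(\epsilon)\le c\log T.$$

**Theorem 5 (Guarantee for Algorithm 2).** *Algorithm 2 is diversified on every instance. Its error is $O(\epsilon)$, and its regret is $O(T\epsilon\log(1/\epsilon))$.*

> **Algorithm 2.**
> Set $B=\lceil T^{1/4}\rceil$, $N_0=\lceil T^{2/3}\rceil$, $N_1=B\lceil\sqrt T\rceil$, $m=\lceil\epsilon T\rceil$, $a=C_2m$ and $\kappa=3\epsilon/r$, where $C_2$ is a large integer constant. In all rounds, choose menus by running `Track` on the targets $x_t$ defined below.
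>
> 1. For $t\le N_1$, take $x_t$ from `Tour`$(\Gamma,\epsilon,N_0)$.
> 2. Run `Estimate`, and then `Plan`, to obtain a sequence $y$.
> 3. Let $x'$ be the result of applying `Skip` to $y$, extended by $x'_t=u$ for $t>T-a$.
> 4. For $t>N_1$, take $x_t=(1-\kappa)x'_t+\kappa u$.

### 4.1 Subroutines

**`Track`:**

- Divide time into blocks of length $B$, and maintain the deficit $D_t=\sum_{s\le t}(x_s-e_{i_s})$.
- In the block $(\tau,\tau+B]$, first show each menu $K$ for $\lceil T^{1/8}\rceil$ consecutive rounds. Record its empirical choice distribution $\hat p_K$. For each item, record its average reward under one fixed menu containing it (zero if it was not picked).
- For the rest of the block, show a menu maximizing $\langle D_\tau,\hat p_K\rangle$.

**`Estimate`:**

- Define $\hat p(K,v)$ and $\hat R(v)$ to be the values recorded in the block $(\tau,\tau+B]\subset(N_0,N_1]$ that minimizes $\|Av_\tau-Av\|$.

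**`Plan`:**

- Call $y_1,\dots,y_T\in\Delta$, with memory $g$, a *plan* if
$$\mathrm{dist}(g_t,H)\le\epsilon\quad(t\ge m),\qquad \mathrm{dist}\big(y_t,\ \mathrm{conv}_K\,\hat p(K,g_{t-1})\big)\le C_1\epsilon\quad(t>m),$$
where $C_1$ is a large constant.
- Return a plan whose *value* $\sum_{t>m}\langle y_t,\hat R(g_{t-1})\rangle$ is within $1$ of the supremum. If there is no plan, return the constant sequence $u$.

### 4.2 Interactions of Bounded Order

The threshold depends on how many features interact, even when there are many features in total.

**Corollary 1.** *Suppose that there are $d'\ge d$ features and that $AH$ is an axis-parallel box. Restrict attention to instances in which every $\log M_i$ and every $R_i$ is a sum of functions of at most $d$ features each. Then Theorem 1 holds with this $d$.*

For $\alpha=1/2$, pairwise interactions therefore allow regret $T^{1-\Omega(1)}$, while three-way interactions force regret $\Omega(T/\log T)$.

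## 5 Conclusion and Future Work

Whether a long memory prevents learning depends on how its forgetting exponent compares with $1-1/d$. Above the threshold, no assumption like local learnability is needed: a Recommender can learn Lipschitz preferences over the whole diversified region, and match the best informed diversified policy, at a polynomial rate. Below it, both tasks take exponentially many rounds.

Two quantitative gaps remain. We have not identified the exponent in the polynomial regime, and the regret bounds below the threshold differ by a factor of $\log\log T$. It would also be useful to have efficient planning, and algorithms that do not know the forgetting curve.

## References

[1] A. Agarwal and W. Brown. Diversified recommendations for agents with adaptive preferences. NeurIPS 2022. arXiv:2210.07773.

[2] A. Agarwal and W. Brown. Online recommendations for agents with discounted adaptive preferences. ALT 2024. arXiv:2302.06014.

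[3] W. Brown, C. Papadimitriou and T. Roughgarden. Online Stackelberg optimization via nonlinear control. COLT 2024. arXiv:2406.18805.

[4] J. R. Anderson et al. An integrated theory of the mind. *Psychological Review* 111, 2004.

[5] M. Reiter-Haas et al. Predicting music relistening behavior using the ACT-R framework. arXiv:2108.02138.

[6] V.-A. Tran et al. Transformers meet ACT-R: Repeat-aware and sequential listening session recommendation. arXiv:2408.16578.

[7] R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. ICML 2012.

[8] H. Heidari, M. Kearns and A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI 2016.

[9] D. Malik, Y. Li and A. Singh. Complete policy regret bounds for tallying bandits. COLT 2022.

[10] J. Liu and H. Jia. Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659.

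[11] R. Kumar, S. Dean and R. Kleinberg. Online convex optimization with unbounded memory. NeurIPS 2023.

[12] W. Tang, C.-J. Ho and Y. Liu. Bandit learning with delayed impact of actions. NeurIPS 2021.

[13] T. Sadhukhan, M. Banerjee, K. Maulik and P. Roy. A statistical framework for learning preferences from the past. arXiv:2605.10042.

[14] S. C. Milne. Peano curves and smoothness of functions. *Advances in Mathematics* 35, 1980.

[15] M. Badger, L. Naples and V. Vellis. Hölder curves and parameterizations in the Analyst's Traveling Salesman theorem. arXiv:1806.01197.

[16] T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift* 28, 1928.

[17] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.

[18] R. S. Strichartz. Bounded mean oscillation and Sobolev spaces. *Indiana University Mathematics Journal* 29, 1980.

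## A Omitted Proofs for Section 2

### A.1 Proof of Lemma 1

Take any $f\in\mathbb R^n$, order the items so that $f_1\ge\dots\ge f_n$, and let $K=\{1,\dots,k\}$. For every $v$,
$$\langle f,p(K,v)\rangle\ \ge\ f_k+q\sum_{i<k}(f_i-f_k)\ \ge\ \langle f,x\rangle .$$
Thus no hyperplane strictly separates $x$ from the compact convex set $\mathtt{IRD}(v)$. ∎

### A.2 Regularity and Concentration

**Lemma 3.** *Let $x,x'$ be sequences in $\Delta$ with memories $g,g'$.*

*(a) For $1\le s<t$, we have $\|g_t-g_s\|\lesssim((t-s)/t)^\beta$.*

*(b) If the partial sums of $x-x'$ up to time $t$ have norm at most $Q$, where $Q\ge1$, then $\|g_t-g'_t\|\lesssim(Q/t)^\beta$.*

*Proof.* (a) Put $S_t=W_tg_t$. In $S_t-S_s$, the new terms have total weight $W_{t-s}$. The weights of the old terms decrease by at most $W_{t-s}$ in total. Hence
$$W_t\|g_t-g_s\|\le\|S_t-S_s\|+(W_t-W_s)\le3W_{t-s}.\tag{3}$$

(b) Let $j=\lceil Q\rceil$. The terms of age less than $j$ contribute at most $2W_j$ to $W_t\|g_t-g'_t\|$. By summation by parts, the others contribute at most $2Qw_j$. Both bounds are $O(Q^\beta)$. ∎

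For any policy, Azuma's inequality and a union bound give an event $\mathcal E$ of probability at least $1-1/T$ with the following property. For every interval $I\subset[1,T]$ and every item $i$, both
$$\sum_{t\in I}\big(\mathbf 1\{i_t=i\}-p(K_t,v_{t-1})_i\big)\quad\text{and}\quad\sum_{t\in I}\big(Y_t\mathbf 1\{i_t=i\}-p(K_t,v_{t-1})_iR(v_{t-1})_i\big)$$
have absolute value $O(\sqrt{|I|\log T})$.

### A.3 Proof of Theorem 2

Let $g=\mathrm{mem}(x)$. It suffices to prove a volume bound of $O(1/\Lambda(h))$ for each range $t\in[N,2N)$, where $N$ is a power of two.

If $\Lambda=1$, this is trivial. If $\beta d>1$, split the range into $\lceil h^{-1/\beta}\rceil$ equal parts. By Lemma 3(a), each part has an image of diameter $O(h)$. The total volume is therefore $O(h^{d-1/\beta})$.

Now suppose that $\beta d=1$ and $d\ge2$. If $N<1/h$, the volume is $O(Nh^d)=O(h)$, which is enough. Assume $N\ge1/h$, and put $F_t=N^\beta Ag_t$. By Lemma 3(a),
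$$\|F_t-F_s\|\lesssim|t-s|^\beta\qquad\text{for }s,t\in[N,2N).\tag{4}$$

**Step 1: an oscillation budget.** We claim that every integer interval $Q=[t_0,t_0+\ell)\subset[N,2N)$ satisfies
$$\sum_{s\ne t\in Q}\frac{\|F_t-F_s\|^2}{|t-s|^{1+2\beta}}\lesssim \ell.\tag{5}$$

By (3), $\|F_t-F_s\|\lesssim\|S_t-S_s\|+|W_t-W_s|$. On $Q$, write $S=S'+S''$, where $S''$ contains the terms $x_s$ with $s<t_0-\ell$.

By monotonicity and telescoping, both $S''$ and $W$ change by at most $w_\ell\lesssim\ell^{\beta-1}$ per step on $Q$. Their contribution to (5) is at most a constant times
$$\ell^{2\beta-2}\sum_{s\ne t\in Q}|t-s|^{1-2\beta}\lesssim\ell.$$

On $Q$, the sequence $S'$ is the convolution of $x\mathbf 1_{[t_0-\ell,\,t_0+\ell)}$ with $w\mathbf 1_{[0,2\ell)}$, where $x_s=0$ for $s\le0$. The Fourier transform of the latter is $O(|\xi|^{-\beta})$ on $[-\pi,\pi]$. To see this, bound the first $\lceil1/|\xi|\rceil$ terms directly and sum the rest by parts. Also,
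$$\sum_{j\ne0}|j|^{-1-2\beta}|e^{\mathrm ij\xi}-1|^2\lesssim|\xi|^{2\beta}.$$
By Plancherel's identity, the contribution of $S'$ is at most a constant times $\sum_{t_0-\ell\le s<t_0+\ell}\|x_s\|^2\le2\ell$. This proves (5).

**Step 2: a recursion for volume.** Let $\ell_0$ be the least power of two that is at least $\max\{1,h^dN\}$. For an interval $I$, let $V(I)$ be the $\ell_0^\beta$-neighborhood of $\{F_t:t\in I\}$, and let $F_I$ be the average of $F$ on $I$.

Let $P(J)$ be the maximum of $\mathrm{vol}\,V(Q)/|Q|$ over dyadic intervals $Q\subset[N,2N)$ of length $2^J\ell_0$. Since $\beta d=1$, (4) gives $P(J)\lesssim1$.

Fix such a $Q$ with $J\ge4$, and put $J_1=\lfloor J/2\rfloor$ and $J_2=\lfloor J/4\rfloor$. Say that a dyadic subinterval has level $j$ if its length is $2^{-j}|Q|$. For an interval $I$ of level $J_1$, let $I_j$ be its ancestor of level $j$, and define
$$G(I)=\sum_{0\le j<J_2}\frac{\|F_I-F_{I_j}\|^2}{|I_j|^{2\beta}}.$$
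By Jensen's inequality,
$$\sum_I|I|\,G(I)\le\sum_{\text{dyadic }I'\subset Q}|I'|^{-1-2\beta}\sum_{s,t\in I'}\|F_t-F_s\|^2\lesssim|Q|.$$
The last step sums a geometric series for each pair $s,t$ and then applies (5).

There is therefore a constant $G_0$ such that the *bad* intervals, those with $G(I)>G_0$, have total length at most $2^{-d}|Q|$. Their sets $V(I)$ have total volume at most $2^{-d}|Q|\,P(\lceil J/2\rceil)$.

If $I$ is not bad, then for at least half of the indices $j<J_2$,
$$\|F_I-F_{I_j}\|\le\sqrt{2G_0/J_2}\;|I_j|^\beta .$$
By (4), $V(I)$ lies within $O(|I|^\beta)$ of $F_I$. Moreover, $|I|^\beta\le2^{-\beta J_2}|I_j|^\beta\lesssim|I_j|^\beta/\sqrt J$. So for these indices $j$, and a suitable constant $C$, the set $V(I)$ is contained in
$$U_j=\bigcup_{I'\text{ of level }j}\big\{z\in\mathbb R^d:\|z-F_{I'}\|\le C|I'|^\beta/\sqrt J\big\}.$$

Each $U_j$ has volume $O(|Q|J^{-d/2})$. The union of the sets $V(I)$ over intervals that are not bad has indicator at most $\frac2{J_2}\sum_{j<J_2}\mathbf 1_{U_j}$. Its volume is thus also $O(|Q|J^{-d/2})$. We obtain
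$$P(J)\le O(J^{-d/2})+2^{-d}P(\lceil J/2\rceil).$$
Since $2^{-d}\cdot2^{d/2}\le1/2$, induction gives $P(J)\lesssim J^{-d/2}$ for all $J\ge1$.

**Step 3: rescaling.** Take $Q=[N,2N)$. Then $2^J=N/\ell_0\ge1/h$ and $hN^\beta\le\ell_0^\beta$. Dividing lengths by $N^\beta$ divides volumes by $N$. The required volume is therefore at most $P(J)\lesssim\log^{-d/2}(1/h)$. ∎

### A.4 Proof of Theorem 3

The *base instance* has $M_i\equiv1$ and $R_i\equiv1/2$. Draw $\zeta$ uniformly from $A\mathbb B(u,r/2)$, a set of positive volume. Define
$$\psi(v)=c'\max\{0,\ h-\|Av-\zeta\|\},\qquad c'=\min\{1,L/\sqrt n\}.$$

Consider an instance that agrees with the base instance wherever $\psi=0$. An algorithm's runs on the two instances can be coupled to coincide until $\psi(v_t)>0$ for the first time. The base run is independent of $\zeta$. By Theorem 2, with one extra ball for $v_0$, the probability that this time occurs is $O(\log T/\Lambda(h))$. This is at most $1/4$ when $C$ is large.

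**Regret.** Take $M_i\equiv1$ and $R_i=1/2+\psi$ for all $i$. Averaged over $\zeta$, the algorithm earns at most $T/2+c'hT/4$.

An informed policy can choose $x\in\mathbb B(u,r/2)$ with $Ax=\zeta$, and draw independent menus that realize $x$. On $\mathcal E$, Lemma 3(b) gives
$$\|v_t-x\|\lesssim\big(T^{-3/8}\sqrt{\log T}\big)^\beta=o(h)\qquad\text{for }t\ge T^{7/8}.$$
This policy is diversified and earns $T/2+(1-o(1))c'hT$. Hence some $\zeta$ gives regret $\Omega(hT)$.

**Error.** Change the base instance by setting $M_1=1-\psi$. At the point $x$ above, the choice probabilities of a menu containing item 1 change by $\Omega(h)$. For some $\zeta$, the coupled runs output the same estimate with probability at least $3/4$. The two errors therefore sum to $\Omega(h)$.

**Bounds valid in all cases.** Change the base instance by setting $R_1\equiv1/2\pm\eta$. As above, the policies realizing $u\pm\frac r4(e_1-e_2)$ are diversified. By Pinsker's inequality, an algorithm's runs on these two instances have total variation distance $O(\eta\sqrt T)$. Its two regrets therefore sum to at least $\eta T\,(r/2-O(\eta\sqrt T))$. Take $\eta$ to be a small multiple of $T^{-1/2}$. The same two-point argument with $M_1\equiv1$ and $M_1\equiv1-\eta$ gives error $\Omega(T^{-1/2})$. ∎

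## B Omitted Proofs for Section 3

### B.1 Proof of Theorem 4

The curve $\Gamma_h$ lies in $H$, is within $O(h)$ of $\Gamma$, and satisfies
$$\|\Gamma_h(z)-\Gamma_h(z')\|\lesssim\min\{|z-z'|^{1/d},\ h^{1-d}|z-z'|\}.$$
Whatever the pattern of waits, $\varphi_t-\varphi_s\le\rho\log(t/s)$ for $1\le s\le t$. Thus
$$\|g_t-g_s\|\lesssim\omega(\log(t/s)),\qquad \omega(z)=\min\{(\rho z)^{1/d},\ h^{1-d}\rho z\}.\tag{6}$$
The implied constants in this proof do not depend on $c_0\le1$.

**Step 1: waiting is feasible.** The distribution that gives $g_t=g_{t-1}$ is
$$x_t^{\rm wait}=\sum_{s<t}\Big(\frac{W_t}{W_{t-1}}w_{t-1-s}-w_{t-s}\Big)x_s .$$
The coefficients are nonnegative and sum to $W_t-(W_t-1)=1$. The $r/2$-neighborhood of $H$ is convex, and $x_t=\Gamma(0)$ for $t\le N_0$. Part 1 follows by induction.

The trial distribution differs from $x_t^{\rm wait}$ by $W_t$ times the trial step of $g$, which gives a difference of $O(\rho h^{1-d}t^{-\alpha})$. This is $O(c_0)$: for $\alpha=0$ we have $\rho h^{1-d}=c_0$, and for $\alpha>0$ we take $C_0\ge d/\alpha$. For small $c_0$ the difference is at most $r/4$. Hence
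$$\mathrm{dist}(x_t,H)>r/4\quad\text{in every waiting round.}\tag{7}$$

**Step 2: an energy bound.** We show that for every $N$,
$$\sum_{t\le N}\|x_t-g_N\|^2\lesssim c_0^{2/d}N.\tag{8}$$

Since $\sum_jw_j=\infty$, letting $z\uparrow1$ in Kaluza's identity gives $\sum_jb_j=1$. For $0<|\xi|\le\pi$, it follows that
$$\Big|1-\sum_jb_je^{\mathrm ij\xi}\Big|\le\sum_jb_j\min\{2,j|\xi|\}\lesssim\sum_jb_j(1-e^{-j|\xi|})=\Big(\sum_jw_je^{-j|\xi|}\Big)^{-1}\lesssim|\xi|^\beta .$$

Let $\mathcal J=\{1,2,4,\dots\}$ if $\beta<1$, and $\mathcal J=\{1\}$ if $\beta=1$. Then
$$|\xi|^{2\beta}\lesssim\sum_{j\in\mathcal J}j^{-2\beta}|e^{\mathrm ij\xi}-1|^2 .$$
For $\beta<1$, the term with $j|\xi|\in(\pi/2,\pi]$ already suffices.

Define $f_t=W_t(g_t-g_N)$ for $1\le t\le N$, and $f_t=0$ for all other integers. By (1) and (2), $x_t-g_N=f_t-\sum_jb_jf_{t-j}$ for $1\le t\le N$. Plancherel's identity now gives
$$\sum_{t\le N}\|x_t-g_N\|^2\lesssim\sum_{j\in\mathcal J}j^{-2\beta}\sum_{s\in\mathbb Z}\|f_{s+j}-f_s\|^2 .$$
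With $\bar g_t=g_{\min\{t,N\}}$ and $t=s+j$, write
$$f_t-f_s=W_s(\bar g_t-\bar g_s)+(W_t-W_s)(\bar g_t-g_N).$$

The second term vanishes unless $1\le t<N$. We have $W_t-W_{t-j}\lesssim\min\{jt^{\beta-1},t^\beta\}$, so $\sum_{j\in\mathcal J}j^{-2\beta}(W_t-W_{t-j})^2\lesssim1$. By (6), the total contribution of this term is at most a constant times
$$\sum_{t<N}(\rho\log(N/t))^{2/d}\lesssim\rho^{2/d}N\le c_0^{2/d}N.$$

The first term vanishes unless $1\le s<N$. For each such $s$ it contributes at most a constant times
$$E_s=\sum_{j\in\mathcal J}(j/s)^{-2\beta}\,\omega(\log(1+j/s))^2 .$$
If $\beta=1$, then $E_s\le(\rho h^{1-d})^2=c_0^2$.

If $\beta<1$, then $z=j/s$ runs through a geometric progression. Put $z_0=h^d/\rho$, which is at most $1$ once $h_0$ is small enough in terms of $c_0$. There are three ranges:

- The terms with $z\ge1$ sum to $O(\rho^{2/d})$.
- The terms with $z\le z_0$ sum to $O(h^2z_0^{-2\beta})=O(\rho^{2/d}z_0^{2/d-2\beta})$, because $\omega(z)\le hz/z_0$.
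- Each remaining term is at most $\rho^{2/d}z^{2/d-2\beta}$.

Consequently,
$$E_s\lesssim\begin{cases}\rho^{2/d}=c_0^{2/d}&\text{if }\beta d<1,\\ \rho^{2/d}\log(1/h)=c_0^{2/d}&\text{if }\beta d=1,\\ h^2z_0^{-2\beta}=c_0^{2\beta}\le c_0^{2/d}&\text{if }\beta d>1.\end{cases}$$
This proves (8).

**Step 3: progress.** Since $g_N\in H$, (7) and (8) show that for small $c_0$, at most $N/4$ of the first $N$ rounds are waits.

Take $N=2^iN_0$ with $i\ge1$. At least $N/4$ rounds of $(N/2,N]$ are not waits, so in this range $\varphi$ either reaches $1$ or increases by at least $\rho/4$. Thus $\varphi$ reaches $1$ by time $2^{\lceil4/\rho\rceil}N_0\le N_0e^{C_0\Lambda(h)}$.

Given $z\in[0,1]$, let $t\ge N_0$ be the first time with $\varphi_t\ge z$. For $s\in[t,t+h^dN_0]$ we have $|\varphi_s-z|\le1/N_0+h^d\le2h^d$, provided $C_0\ge d$. Hence $\|g_s-\Gamma(z)\|\lesssim h$. ∎

### B.2 Proof of Lemma 2

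Define $x'$ by applying (1) to the sequence $(g_{t+a})_{t\ge1}$. Fix $t$ and put $N=t+a$. Subtracting $\theta_t$ times the formula (1) for $y_N$ gives
$$x'_t-\theta_ty_N=\sum_{j=1}^{N-1}b_j\,(\theta_tW_{N-j}-W_{t-j})\,g_{N-j}.\tag{9}$$

Since $W_s$ increases and $W_{s+a}-W_s$ does not, the ratio $W_s/W_{s+a}$ is nondecreasing in $s$. The coefficients in (9) are therefore nonnegative. By (2), they sum to
$$\theta_t(W_N-1)-(W_t-1)=1-\theta_t.$$
Dividing (9) by $1-\theta_t$ defines $z_t$. Monotonicity of $w$ gives $aw_{N-1}/W_N\le1-\theta_t\le a/N$, so $1-\theta_t=\Theta(a/N)$.

Now repeat the calculation with the same $N$ and with $m$ in place of $a$. Put $\theta'=W_{N-m}/W_N\ge1/2$. The new coefficients are nonnegative and sum to at most $m/N$. For $s\le m$, the new coefficient of $g_s$ is $\theta'b_{N-s}W_s$. Hence
$$\sum_{s\le m}b_{N-s}W_s\le2m/N.$$
The weight of $g_1,\dots,g_m$ in $z_t$ is thus at most $(2m/N)/(1-\theta_t)=O(m/a)$. ∎

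## C Omitted Proofs for Section 4

### C.1 The Curve

There is a Lipschitz map $\sigma:AH\to H$ with $A\sigma(z)=z$.

- If $H$ is a polytope, triangulate $AH$, lift each vertex to $H$, and interpolate linearly.
- If $H$ is an entropy constraint, let $\sigma(z)$ maximize entropy subject to $Ax=z$. This point lies in $H$. The map is the mean parametrization of a minimal exponential family, so it is smooth on the interior of $A\Delta$. That interior contains the compact convex set $AH$.

There is a $(1/d)$-Hölder map from $[0,1]$ onto any $d$-dimensional cube [14]. Take a cube containing $AH$, project onto $AH$, and apply $\sigma$. The composition is $\Gamma$.

### C.2 Proof of Theorem 5

Put $\delta=T^{-\beta/20}$. Choose $c\le\beta/40$ small enough that
$$N_0\ge\epsilon^{-C_0},\qquad \epsilon^dN_0\ge2B,\qquad N_0e^{C_0\Lambda(\epsilon)}\le N_1/2.$$
Then $\epsilon\to0$, $\delta=o(\epsilon)$, and $m\ge T^{7/8}$.

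We work on the event $\mathcal E$. Its complement contributes at most $1$ to the regret and $O(1/T)$ to the error. Since scores are at least $\lambda$, each $p(K,v)$ is Lipschitz in $Av$.

**Step 1: one block.** Consider a block $(\tau,\tau+B]$ with $\tau\ge\sqrt T$. By Lemma 3(a), the memory moves by $O(T^{-\beta/4})$ during the block. By $\mathcal E$, the recorded choice distributions are within $O(\delta)$ of $p(K,v_\tau)$. The recorded rewards are within $O(\delta)$ of $R(v_\tau)$, because every offered item has probability at least $q$.

Probing takes an $O(T^{-1/8})$ fraction of the block. So the block average $\bar e$ of $e_{i_t}$ is within $O(\delta)$ of $p(K^*,v_\tau)$, where $K^*$ is the selected menu.

Call the block *safe* if
$$\mathbb B(x_t,\epsilon)\subset\mathtt{IRD}(v_\tau)\quad\text{for every }t\text{ in the block.}$$
In a safe block, the same inclusion holds for the average target $\bar x$. Some menu $K$ then has $\langle D_\tau,p(K,v_\tau)-\bar x\rangle\ge\epsilon\|D_\tau\|$. By the choice of $K^*$, we get $\langle D_\tau,\bar e-\bar x\rangle\ge\epsilon\|D_\tau\|/2$. Therefore
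$$\|D_{\tau+B}\|^2\le\|D_\tau\|^2-\epsilon B\|D_\tau\|+2B^2 .$$
Considering whether or not $\|D_\tau\|\ge2B/\epsilon$, we conclude that $\|D_{\tau+B}\|\le\max\{\|D_\tau\|,\sqrt T\}$.

Up to the first block boundary at or after $\sqrt T$, the deficit is trivially at most $2\sqrt T$. Hence
$$\|D_t\|\le3\sqrt T\tag{10}$$
as long as all blocks contained in $(\sqrt T,t]$ with $\tau\ge\sqrt T$ are safe.

**Step 2: estimation.** By Theorem 4, the targets up to time $N_1$ are within $r/2$ of $H$, so their blocks are safe. By (10) and Lemma 3(b), $v_t$ is within $O(\delta)$ of the tour's memory for $N_0\le t\le N_1$.

Each window in Theorem 4 contains a full block. Every point of $AH$ is therefore within $O(\epsilon)$ of some $Av_\tau$ considered by `Estimate`. It follows that
$$\|\hat p(K,v)-p(K,v)\|+\|\hat R(v)-R(v)\|\lesssim\epsilon\qquad\text{whenever }\mathrm{dist}(v,H)\le\epsilon.\tag{11}$$
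This proves the error bound.

**Step 3: the chosen plan is good.** By (11), the constant sequence $u$ is a plan when $C_1$ is large.

Hold the estimates fixed, and run any diversified policy on an independent copy of the Agent. Write $\tilde K_t$ and $\tilde v_t$ for its menus and memories, and set $\tilde y_t=p(\tilde K_t,\tilde v_{t-1})$.

With probability at least $1-2/T$, this run satisfies both the diversity constraint and its own event $\mathcal E$. Lemma 3(b) then gives $\|\mathrm{mem}_t(\tilde y)-\tilde v_t\|\le\epsilon$ for $t\ge m$. By (11), for large $C_1$ the sequence $\tilde y$ is a plan, and its value is at least
$$\sum_{t\le T}\langle\tilde y_t,R(\tilde v_{t-1})\rangle-O(\epsilon T).$$
The expectation of this sum is the policy's expected reward. Hence the plan $y$ chosen by the algorithm has value at least $\mathrm{OPT}-O(\epsilon T)$.

**Step 4: execution.** Let $g=\mathrm{mem}(y)$ and $g'=\mathrm{mem}(x')$. For $t\le T-a$, we have $g'_t=g_{t+a}$, which is within $\epsilon$ of $H$. For later $t$, (1) and (2) express $g'_t$ as a convex combination of $u$ and earlier values of $g'$. So every $g'_t$ is within $\epsilon$ of $H$.

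Put $g''_t=(1-\kappa)g'_t+\kappa u$. Since $H\supset(1-\kappa)H+\kappa\mathbb B(u,r)$, we have
$$\mathbb B(g''_t,2\epsilon)\subset H.\tag{12}$$

As long as (10) holds, the partial sums of $e_{i_t}$ and of $(1-\kappa)x'_t+\kappa u$ differ by $O(N_1)$. Lemma 3(b) then gives
$$\|v_t-g''_t\|=O(T^{-\beta/8})\le\epsilon\qquad\text{for }t\ge T^{7/8}.\tag{13}$$

We now prove by induction that every block after $N_1$ is safe. By Lemma 2, $\mathrm{dist}(z_t,H)\le\epsilon+O(1/C_2)\le r/4$ when $C_2$ is large. Consider a round $t$ in the block $(\tau,\tau+B]$.

- If $t>T-a$, then $x_t=u$, and the required inclusion holds.
- If $t\le2T^{7/8}$, then $\theta_t\lesssim(t/a)^\beta=o(1)$. Thus $\mathrm{dist}(x_t,H)\le r/2$, and the inclusion holds again.
- Otherwise, $\tau\ge T^{7/8}$, and (13) holds at time $\tau$ by induction. Together with Lemma 3(a), it gives $\|v_\tau-g_{t+a-1}\|\lesssim\epsilon$. By (11) and the definition of a plan, $y_{t+a}$ is within $O(\epsilon)$ of some $y^*\in\mathtt{IRD}(v_\tau)$. By convexity,
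$$\mathtt{IRD}(v_\tau)\supset\theta_ty^*+(1-\theta_t)\,\mathbb B(z_t,r/2).$$
The right side is a ball whose center is within $O(\epsilon)$ of $x_t$. Its radius is $\Omega(a/T)=\Omega(C_2\epsilon)$. Neither implied constant depends on $C_2$. For large $C_2$, this ball therefore contains $\mathbb B(x_t,\epsilon)$.

Thus (10) and (13) hold up to time $T$. By (12), the algorithm is diversified.

**Step 5: reward.** The algorithm's expected reward equals $\mathbb E\sum_t\langle e_{i_t},R(v_{t-1})\rangle$.

Split $(m,T-a]$ into $O(T^{1/4})$ intervals of length at most $T^{3/4}$. On each interval, $R(v_{t-1})$ varies by $O(\epsilon)$ by Lemma 3(a), and the sum of $e_{i_t}-x_t$ has norm $O(\sqrt T)$ by (10). Replacing $e_{i_t}$ by $x_t$ on $(m,T-a]$ therefore changes the sum by $O(\epsilon T)$.

In the same range, Lemma 2, (11) and (13) give
$$\langle x_t,R(v_{t-1})\rangle=\langle y_{t+a},\hat R(g_{t+a-1})\rangle+O\Big(\epsilon+\frac a{t+a}\Big).$$
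Summing over $t$ recovers all but $a$ terms of the plan's value. The total loss is
$$O\big(\epsilon T+a\log(T/a)\big)=O\big(T\epsilon\log(1/\epsilon)\big).$$
Step 3 completes the proof. ∎

### C.3 Proof of Theorem 1

In the three cases, the parameter $\epsilon$ in Theorem 5 is respectively
$$T^{-c},\qquad \exp\big(-(c\log T)^{2/d}\big),\qquad (c\log T)^{-\nu}.$$
This gives the upper bounds.

In case 1, the lower bounds are the last statement of Theorem 3. In cases 2 and 3, apply Theorem 3 with $h=\exp(-(C\log T)^{2/d})$ and $h=(C\log T)^{-\nu}$ respectively. Both values exceed $T^{-\beta/5}$ for large $T$. ∎

### C.4 Proof of Corollary 1

The lower bounds follow by using instances that depend only on the first $d$ features.

For the upper bound, let $X\subset AH$ be the set of points that differ from $Au$ in at most $d$ coordinates. It is a finite union of $d$-dimensional boxes through $Au$. Concatenating space-filling curves and line segments gives a $(1/d)$-Hölder curve onto $X$. Lift this curve by $\sigma$ and use it in `Tour`.

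Step 2 of Appendix C.2 then gives $O(\epsilon)$-accurate estimates on $X$ of each $R_i$. It does the same for each $\log(M_i/M_j)$, which is a log-ratio of choice probabilities.

Let $f$ be any of these functions, viewed as a function of the features. For $z\in AH$, let $z^S$ agree with $z$ on the coordinates in $S$ and with $Au$ elsewhere. Möbius inversion gives
$$f(z)=\sum_{|S|\le d}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}f(z^{S'}),$$
because the inner sum vanishes when $|S|>d$.

Every point on the right lies in $X$, so the estimates extend to $AH$ with error $O(\epsilon)$. The log-ratios determine the choice probabilities in a Lipschitz manner. Using the nearest point of $H$ for $v\notin H$, we obtain (11). The rest of the proof of Theorem 5 is unchanged. ∎
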